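\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\qL}{\mathrm{L}}
\newcommand{\qM}{\mathrm{M}}
\newcommand{\qU}{\mathrm{U}}
\newcommand{\cP}{\mathrm{P}}
\newcommand{\cS}{\mathrm{S}}
\newcommand{\XP}{X_{\mathrm{P}}}
\newcommand{\XS}{X_{\mathrm{S}}}
\newcolumntype{R}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Stochastic Bounds for Triggered Packet Streams:\\
A Short Proof by Adding Independent Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
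\maketitle

\begin{abstract}
In the $\mathrm{M^T/G/1}$ queue, every customer of a Poisson stream is followed
by a second customer after an independent random delay, and the two service
times may be dependent. Rahnamania, Mandjes and Ashtiani proved that, when the
queue is stable, its stationary workload and system times lie in the usual
stochastic order between those of two classical queues. In the lower one the two
classes arrive independently, and in the upper one each pair arrives as a batch.
They also showed that the bounds are approached as the delays tend in
probability to infinity and to zero, respectively.

We give a short proof of these results. We add the workloads of two independent
queues and write the balance equation of the sum twice, once for each queue.
Subtracting the equations gives an exact formula for the difference of the two
workload distributions. Its sign yields the bounds and its size yields both
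limits, without fixed-point or compactness arguments. The proof needs only a
load below one, so the earlier assumptions of finite second service moments and
finite mean delay can be dropped. It also shows that the workload limits hold in
total variation, with explicit error bounds.
\end{abstract}

\noindent\textbf{Keywords:} Queueing theory; Triggered arrivals; Stochastic
ordering; Rate conservation; Mecke equation

\section{Introduction}
\label{sec:intro}

A sensor that raises an alarm and later uploads a report sends its packets in
pairs. So does a radio that repeats each packet without waiting for an
acknowledgment. Rahnamania, Mandjes and Ashtiani~\cite{RMA,RMAmatrix} model a
link shared by many such sources as the $\mathrm{M^T/G/1}$ queue. Its
\emph{primary} customers form a Poisson stream of rate $\lambda$, and each is
followed by one \emph{secondary} customer after a random \emph{triggering
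delay}. Each class is Poisson when viewed alone. The two streams are dependent,
however, and a secondary customer may be held up by the work of its own primary.

The first analyses of this queue, reviewed in~\cite[Section~1]{RMA}, were
heuristic and assumed exponential service. For exponential delays, a
matrix-analytic method is developed in~\cite{RMAmatrix}. For general delays and
load $\rho<1$, it is proved in~\cite{RMA} that the stationary workload $V_\qM$
satisfies
\begin{equation}\label{eq:sandwich}
  V_\qL \st V_\qM \st V_\qU .
\end{equation}
Here $V_\qL$ is the workload of the $\mathrm{M/G/1}$ queue with two independent
classes, $V_\qU$ is that of the $\mathrm{M^{[2]}/G/1}$ queue in which the members
of a pair arrive together, and $V\st V'$ means that
$\Prob(V>x)\le\Prob(V'>x)$ for all $x$. The workload converges in distribution to
$V_\qL$ for long delays and to $V_\qU$ for short delays
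\cite[Theorems~6 and~7]{RMA}. The corresponding bounds and limits hold for the
system times of both classes \cite[Theorem~8]{RMA}. These results assume finite
second moments of the service times and a finite mean delay.

The proof in~\cite{RMA}, which is the only one we know, starts from two
observations. First, a secondary customer sees a stationary workload plus an
excess that lies between zero and the service time $\XP$ of its primary. Second,
this information can be inserted in a balance equation for the workload. We keep
both ideas and prove them in Lemmas~\ref{lem:seen} and~\ref{lem:balance}. The
remaining difficulty is that the unknown distribution occurs on both sides of
the balance equation. In~\cite{RMA} it is resolved by iterating two integral
operators to their fixed points, and each limit then needs a compactness
argument.

We avoid this difficulty by working with the sum $Z=V_i+V_j$ of the workloads of
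two \emph{independent} queues $i,j\in\{\qL,\qM,\qU\}$. The sum satisfies one
balance equation for each queue. The two equations have the same left-hand side,
and subtracting them gives, for bounded measurable $\varphi$,
\begin{equation}\label{eq:identity}
  \E\varphi(V_i)-\E\varphi(V_j)
  =\frac{\lambda}{1-\rho}\,\E\int_0^{\XS}
   \bigl[\varphi(Z+\Delta_i+u)-\varphi(Z+\Delta_j+u)\bigr]\diff u .
\end{equation}
Here $\XS$ is the service time of a secondary customer and $\Delta_i$ is the
excess that it sees in queue $i$. Since
$0=\Delta_\qL\le\Delta_\qM\le\Delta_\qU=\XP$, both bounds
in~\eqref{eq:sandwich} follow at once. Table~\ref{tab:comparison} compares the
two proofs.

Identity~\eqref{eq:identity} is related to the generator approach to Stein's
method~\cite{Barbour}, which compares distributions through a solution of
Poisson's equation. Glynn~\cite{Glynn} solved that equation for the
$\mathrm{M/G/1}$ waiting times, and Gaunt and Walton~\cite{GauntWalton} applied
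Stein's method to the single-server queue in heavy traffic. Daly~\cite{Daly}
used the method to compare stationary laws of Markov chains with ordered
transition matrices. Remark~\ref{rem:stein} explains the connection, but our
proof uses none of these results.

\begin{table}[t]
\centering
\caption{The original proof and the present one.}
\label{tab:comparison}
\small
\begin{tabularx}{\textwidth}{@{}lRR@{}}
\toprule
 & \textbf{Proof in~\cite{RMA}} & \textbf{This paper}\\
\midrule
Work seen on arrival
 & Auxiliary queue, auxiliary customer class, two coupled reflected processes
 & One pair added in Loynes' formula\\
\addlinespace
Balance equation & Level crossing & The same balance, in integrated form\\
\addlinespace
Stochastic order
 & Iteration of two monotone, continuous operators with unique fixed points
 & Sign of~\eqref{eq:identity}\\
\addlinespace
Extreme delays
 & Input variance, tight clearing times, identification of subsequential limits
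 & Size of~\eqref{eq:identity}\\
\addlinespace
Assumptions
 & $\rho<1$, finite second service moments, finite mean delay & $\rho<1$\\
\addlinespace
Workload limits & In distribution & In total variation\\
\bottomrule
\end{tabularx}
\end{table}

Our contributions, all for $\rho<1$, are the following.
\begin{itemize}
\item \emph{Comparison Identity}: We prove~\eqref{eq:identity} from Loynes'
formula and basic properties of Poisson processes (Theorem~\ref{thm:identity}).
\item \emph{Workload Bounds}: We deduce~\eqref{eq:sandwich} and both limits, with
explicit bounds in total variation
(Theorems~\ref{thm:sandwich}--\ref{thm:short}).
\item \emph{System-Time Bounds}: We recover all of \cite[Theorem~8]{RMA} without
its additional moment assumptions (Theorem~\ref{thm:system}).
\end{itemize}

Section~\ref{sec:model} defines the three queues, and
Section~\ref{sec:principles} proves the identity. Section~\ref{sec:bounds}
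derives the bounds and limits, with two short estimates placed in the
appendices. Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

We first construct the stationary queues and then recall how the experience of
a typical customer is defined.

\subsection{Arrival Processes and Workloads}

Let $\XP,\XS,Y$ be random variables in $[0,\infty)$ with joint law $\mu$. The
service times $\XP$ and $\XS$ may be dependent, and the triggering delay $Y$ is
independent of the pair $(\XP,\XS)$. Our standing assumption is
\[
  \rho\coloneqq\lambda(\E\XP+\E\XS)<1 ,
\]
where $\lambda>0$. We consider three first-come-first-served queues, each with
one server of unit speed and unlimited waiting room.
\begin{itemize}
\item \emph{Queue $\qM$} is the $\mathrm{M^T/G/1}$ queue. It is driven by a
Poisson process $\Pi$ on $\mathbb R\times[0,\infty)^3$ with intensity
$\lambda\diff t\otimes\mu$. A point $(t,x_\cP,x_\cS,y)$ brings a primary
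customer with service time $x_\cP$ at time $t$, and a secondary customer with
service time $x_\cS$ at time $t+y$. If $y=0$, the primary goes first. Almost
surely there are no other ties.
\item \emph{Queue $\qU$} is the special case $Y\equiv0$.
\item \emph{Queue $\qL$} has independent Poisson streams of primary and
secondary customers, each of rate $\lambda$, with independent service times
distributed as $\XP$ and $\XS$, respectively.
\end{itemize}
Throughout, \emph{the inputs of the three queues and the triple $(\XP,\XS,Y)$
are mutually independent}.

For $i\in\{\qL,\qM,\qU\}$, let $A_i(t)$ be the work arriving at queue $i$ during
$[-t,0)$. The stationary workload just before time $0$ is given by Loynes'
formula~\cite{Loynes,BaccelliBremaud},
\begin{equation}\label{eq:loynes}
  V_i=\sup_{t\ge0}\{A_i(t)-t\}.
\end{equation}
Replacing $t$ by $t+y$ preserves the intensity of $\Pi$, so in every queue each
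class alone supplies compound Poisson input. The strong law of large numbers,
applied to each class, gives $A_i(t)/t\to\rho$ and hence $V_i<\infty$ a.s.
Shifting~\eqref{eq:loynes} to time $s$ defines the stationary, left-continuous
workload process $V_i(s)$. It increases by the service time at each arrival and
otherwise decreases at unit rate while positive.

\subsection{Typical Customers}

The waiting time of a customer is the work ahead of it on arrival. The waiting
and service times $(W,X)$ of a \emph{typical} customer of a given class have the
Palm law, defined by
\begin{equation}\label{eq:palm}
  \lambda\,\E g(W,X)=\E\sum_n g(W_n,X_n),\qquad g\ge0 \text{ measurable},
\end{equation}
where $n$ runs over the customers of that class arriving in $[0,1)$. The
\emph{system time} is $W+X$. In queue $i$ we denote it by $S_{\cP,i}$ for the
primary class and by $S_{\cS,i}$ for the secondary class.

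We evaluate~\eqref{eq:palm} with the Mecke equation
\cite[Theorem~4.1]{LastPenrose}. It states that if $\eta$ is a Poisson process
with $\sigma$-finite intensity $\nu$ and $h\ge0$ is measurable, then
\begin{equation}\label{eq:mecke}
  \E\sum_{z\in\eta}h(z,\eta)=\int\E h(z,\eta+\delta_z)\,\nu(\mathrm dz),
\end{equation}
where $\eta+\delta_z$ is $\eta$ with the point $z$ added.

\section{Workload Comparison Principles}
\label{sec:principles}

In this section we show that the three queues satisfy balance equations that
differ only in the excess seen by a secondary customer. We then apply these
equations to the sum of two workloads.

\subsection{Work Seen on Arrival}

Define
\begin{equation}\label{eq:delta}
  \Delta_\qL\coloneqq0,\qquad
  \Delta_\qM\coloneqq\sup_{t\ge0}\bigl\{A_\qM(t)+\XP\ind{t\ge Y}-t\bigr\}-V_\qM,
  \qquad \Delta_\qU\coloneqq\XP .
\end{equation}
Comparing the supremum with~\eqref{eq:loynes} shows that
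\begin{equation}\label{eq:order}
  \Delta_\qL\le\Delta_\qM\le\Delta_\qU .
\end{equation}
The following lemma corresponds to \cite[Theorem~3]{RMA}.

\begin{lemma}\label{lem:seen}
In queue $i$, the pair $(W,X)$ is distributed as $(V_i,\XP)$ for a typical
primary customer, and as $(V_i+\Delta_i,\XS)$ for a typical secondary customer.
\end{lemma}

\begin{proof}
In queue $\qM$, let $w(z,\Pi)$ be the waiting time of the secondary customer of
the point $z=(t,x_\cP,x_\cS,y)$. By~\eqref{eq:mecke}, the right-hand side
of~\eqref{eq:palm} for the secondary class equals
\[
  \lambda\int\!\!\int_{-y}^{1-y}
  \E g\bigl(w(z,\Pi+\delta_z),x_\cS\bigr)\diff t\;
  \mu(\mathrm dx_\cP,\mathrm dx_\cS,\mathrm dy).
\]
Since $\Pi$ is stationary, the integrand does not depend on $t$, and we may set
$t=-y$. Thus a typical secondary customer is one added to the stationary input
at time $0$, together with its primary at time $-Y$. By~\eqref{eq:loynes}, or by
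the tie rule if $Y=0$, it waits $V_\qM+\Delta_\qM$. In the same way, a typical
primary customer is one added at time $0$. Its secondary is behind it, so it
waits $V_\qM$.

Queue $\qU$ is the case $Y\equiv0$. In queue $\qL$ the Poisson points are single
customers, so~\eqref{eq:mecke} adds only the customer at time $0$, which waits
$V_\qL$.
\end{proof}

\subsection{The Balance Equation}

The next lemma is an instance of rate conservation~\cite{Miyazawa}, and is an
integrated form of the level-crossing equation in \cite[Section~4.1]{RMA}.

\begin{lemma}\label{lem:balance}
For each queue $i$ and every bounded measurable
$\varphi\colon[0,\infty)\to\mathbb R$,
\begin{equation}\label{eq:balance}
  \E\varphi(V_i)=(1-\rho)\varphi(0)
  +\lambda\E\int_0^{\XP}\varphi(V_i+u)\diff u
  +\lambda\E\int_0^{\XS}\varphi(V_i+\Delta_i+u)\diff u .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\varphi$ has bounded support, so that
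$\Phi(v)\coloneqq\int_0^v\varphi(u)\diff u$ is bounded. Separating the jumps of
the workload from its descents gives
\[
  \Phi(V_i(1))-\Phi(V_i(0))
  =\sum_n\int_0^{X_n}\varphi(W_n+u)\diff u
  -\int_0^1\varphi(V_i(s))\ind{V_i(s)>0}\diff s ,
\]
where $n$ runs over all arrivals in $[0,1)$. The left-hand side has mean zero by
stationarity. By~\eqref{eq:palm} and Lemma~\ref{lem:seen}, it follows that
$\E[\varphi(V_i)\ind{V_i>0}]$ equals the sum of the last two terms
of~\eqref{eq:balance}. Since $\XP$ and $\XS$ are integrable, dominated
convergence extends this equality to all bounded $\varphi$. The choice
$\varphi\equiv1$ gives $\Prob(V_i>0)=\rho$, so the event $\{V_i=0\}$ contributes
the remaining term $(1-\rho)\varphi(0)$.
\end{proof}

\subsection{Adding Two Independent Workloads}

Fix two different queues $i$ and $j$, and put $Z\coloneqq V_i+V_j$.
Apply~\eqref{eq:balance} to the function $\varphi(\,\cdot+v)$ and integrate $v$
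against the law of $V_j$. Because $V_j$ is independent of
$(V_i,\Delta_i,\XP,\XS)$, the result is
\[
  \E\varphi(Z)=(1-\rho)\E\varphi(V_j)
  +\lambda\E\int_0^{\XP}\varphi(Z+u)\diff u
  +\lambda\E\int_0^{\XS}\varphi(Z+\Delta_i+u)\diff u .
\]
Exchanging $i$ and $j$ leaves $Z$ unchanged, so also
\[
  \E\varphi(Z)=(1-\rho)\E\varphi(V_i)
  +\lambda\E\int_0^{\XP}\varphi(Z+u)\diff u
  +\lambda\E\int_0^{\XS}\varphi(Z+\Delta_j+u)\diff u .
\]
All terms are finite. Subtracting one equation from the other proves the
following theorem.

\begin{theorem}\label{thm:identity}
Let $\rho<1$, let $i,j\in\{\qL,\qM,\qU\}$ be distinct, and let $Z=V_i+V_j$. For
every bounded measurable $\varphi$,
\[
  \E\varphi(V_i)-\E\varphi(V_j)
  =\frac{\lambda}{1-\rho}\,\E\int_0^{\XS}
   \bigl[\varphi(Z+\Delta_i+u)-\varphi(Z+\Delta_j+u)\bigr]\diff u .
\]
\end{theorem}

Note that $\Delta_\qM$ generally depends on both $V_\qM$ and $\XS$. The argument
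allows this, since it only uses the independence of the \emph{other} workload.

\begin{remark}\label{rem:stein}
If $\E\varphi(V_\qU)=0$, then~\eqref{eq:balance} shows that
$f(v)\coloneqq(1-\rho)^{-1}\E\int_0^v\varphi(V_\qU+u)\diff u$ solves Poisson's
equation for the batch queue,
\[
  \lambda\E\bigl[f(v+\XP+\XS)-f(v)\bigr]-f'(v)\ind{v>0}=-\varphi(v),
\]
with $f'(v)=(1-\rho)^{-1}\E\varphi(V_\qU+v)$. Adding an independent workload
thus produces the test function that Stein's method would call for.
\end{remark}

\section{Workload and System-Time Bounds}
\label{sec:bounds}

We now read off the stochastic order from the sign of the identity and the
limits from its size, and then pass to system times.

\subsection{Workload Bounds}

Take $\varphi(v)=\ind{v>x}$ in Theorem~\ref{thm:identity}. This function is
non-decreasing, so by~\eqref{eq:order} the integrand is non-negative for
$(i,j)=(\qM,\qL)$ and for $(i,j)=(\qU,\qM)$. We have
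proved~\eqref{eq:sandwich}.

\begin{theorem}\label{thm:sandwich}
If $\rho<1$, then $V_\qL\st V_\qM\st V_\qU$ for every distribution of the
triggering delay.
\end{theorem}

\subsection{Long and Short Triggering Delays}
\label{subsec:limits}

Let $\dTV(V,V')\coloneqq\sup_B|\Prob(V\in B)-\Prob(V'\in B)|$, the supremum being
over Borel sets. Take $\varphi=\mathbf 1_B$ in Theorem~\ref{thm:identity}.
Shifting an interval by $a$ changes the Lebesgue measure of its intersection
with $B$ by at most $|a|$. Hence
\begin{equation}\label{eq:tv}
  \dTV(V_i,V_j)\le\frac{\lambda}{1-\rho}\,\E|\Delta_i-\Delta_j| .
\end{equation}
Both limits therefore reduce to estimates of $\Delta_\qM$. In the limit
statements, $\lambda$ and $(\XP,\XS)$ are fixed, and a superscript $(k)$ refers
to queue $\qM$ with triggering delay $Y=Y^{(k)}$.

\begin{theorem}\label{thm:long}
Let $\rho<c<1$, and let $\widehat V_\qU\coloneqq\sup_{t\ge0}\{A_\qU(t)-ct\}$ be
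the workload of the batch queue served at speed $c$. Then
\[
  \dTV(V_\qM,V_\qL)\le\frac{\lambda}{1-\rho}\,\E\Delta_\qM
  \le\frac{\lambda}{1-\rho}\,
  \E\Bigl[\XP\ind{(1-c)Y<\XP+\widehat V_\qU}\Bigr].
\]
The right-hand side tends to zero along any sequence
$Y^{(k)}\xrightarrow{\mathrm P}\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\begin{theorem}\label{thm:short}
Let $\rho<1$. Then
\[
  \dTV(V_\qM,V_\qU)\le\frac{\lambda}{1-\rho}\,\E[\XP-\Delta_\qM]
  \le\frac{\lambda}{1-\rho}\,\E\min\{\XP,Y\}.
\]
The right-hand side tends to zero along any sequence
$Y^{(k)}\xrightarrow{\mathrm P}0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\subsection{System-Time Bounds}

By Lemma~\ref{lem:seen}, we may take
\[
  S_{\cP,i}=V_i+\XP,\qquad S_{\cS,i}=V_i+\Delta_i+\XS ,
\]
with $V_i$ independent of $(\XP,\XS)$. Adding an independent random variable
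preserves both the stochastic order and convergence in distribution.

\paragraph{Primary customers.}
The bounds and limits for $S_{\cP,\qM}$ follow by adding $\XP$ in
Theorems~\ref{thm:sandwich}--\ref{thm:short}.

\paragraph{Secondary customers.}
Theorem~\ref{thm:sandwich} and~\eqref{eq:order} give
\[
  S_{\cS,\qL}\st V_\qM+\XS\le S_{\cS,\qM}\le V_\qM+\XP+\XS\st S_{\cS,\qU}.
\]
For the limits, let $j=\qL$ if $Y^{(k)}\xrightarrow{\mathrm P}\infty$ and
$j=\qU$ if $Y^{(k)}\xrightarrow{\mathrm P}0$, and write
\[
  S^{(k)}_{\cS,\qM}
  =\bigl(V^{(k)}_\qM+\Delta_j+\XS\bigr)+\bigl(\Delta^{(k)}_\qM-\Delta_j\bigr).
\]
Here $\Delta_j+\XS$ is either $\XS$ or $\XP+\XS$, so it is independent of
$V^{(k)}_\qM$. By Theorem~\ref{thm:long} or~\ref{thm:short}, the first bracket
converges in distribution to $S_{\cS,j}$ and the second tends to zero in $L^1$.
Slutsky's theorem gives $S^{(k)}_{\cS,\qM}\xrightarrow{\mathrm d}S_{\cS,j}$.

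\medskip
This proves \cite[Theorem~8]{RMA}, with no moment condition beyond $\rho<1$.

\begin{theorem}\label{thm:system}
In the $\mathrm{M^T/G/1}$ queue with $\rho<1$, for any triggering-delay
distribution and any dependence between the service times of a pair,
\[
  S_{\cP,\qL}\st S_{\cP,\qM}\st S_{\cP,\qU},\qquad
  S_{\cS,\qL}\st S_{\cS,\qM}\st S_{\cS,\qU}.
\]
If $\lambda$ and the law of $(\XP,\XS)$ are fixed, then as $k\to\infty$,
\begin{alignat*}{3}
  S^{(k)}_{\cP,\qM}&\xrightarrow{\mathrm d}S_{\cP,\qL},\qquad&
  S^{(k)}_{\cS,\qM}&\xrightarrow{\mathrm d}S_{\cS,\qL}\qquad&
  &\text{if }Y^{(k)}\xrightarrow{\mathrm P}\infty,\\
  S^{(k)}_{\cP,\qM}&\xrightarrow{\mathrm d}S_{\cP,\qU},\qquad&
  S^{(k)}_{\cS,\qM}&\xrightarrow{\mathrm d}S_{\cS,\qU}\qquad&
  &\text{if }Y^{(k)}\xrightarrow{\mathrm P}0.
\end{alignat*}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The $\mathrm{M^T/G/1}$ queue and its two bounding queues have the same idle
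probability, and their balance equations differ only in the excess work seen by
a secondary customer. Applying these equations to the sum of two independent
workloads isolates that difference. The resulting identity gives the stochastic
bounds of Rahnamania, Mandjes and Ashtiani and both of their limits whenever
$\rho<1$.

The identity also measures the error made by using a bounding queue in place of
the true one. For example, by Theorem~\ref{thm:short}, the batch queue
overestimates every workload tail probability by at most
$\lambda\E[Y]/(1-\rho)$.

\appendix

\section{Proof of Theorem~\ref{thm:long}}
\label{app:long}

The first inequality is~\eqref{eq:tv}. For the second, put
$\widehat V_\qM\coloneqq\sup_{t\ge0}\{A_\qM(t)-ct\}$. By~\eqref{eq:loynes},
$\widehat V_\qM/c$ and $\widehat V_\qU/c$ are the workloads of queues $\qM$ and
$\qU$ after all service times are divided by $c$. The load is then $\rho/c<1$,
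so both are finite a.s., and Theorem~\ref{thm:sandwich} gives
$\widehat V_\qM\st\widehat V_\qU$.

If $\Delta_\qM>0$, then by~\eqref{eq:delta} some $t\ge Y$ satisfies
$A_\qM(t)+\XP-t>V_\qM\ge0$. For this $t$,
\[
  (1-c)Y\le(1-c)t<\XP+A_\qM(t)-ct\le\XP+\widehat V_\qM .
\]
Since $\Delta_\qM\le\XP$, it follows that
\[
  \E\Delta_\qM\le\E\Bigl[\XP\ind{(1-c)Y<\XP+\widehat V_\qM}\Bigr]
  \le\E\Bigl[\XP\ind{(1-c)Y<\XP+\widehat V_\qU}\Bigr].
\]
In the last step we conditioned on $(\XP,Y)$, which is independent of both
queues. The variable $\XP+\widehat V_\qU$ is finite and does not involve the
delay distribution. Hence, for $Y=Y^{(k)}\xrightarrow{\mathrm P}\infty$, the last
integrand tends to zero in probability. It is dominated by $\XP$, so its mean
tends to zero. \qed

\section{Proof of Theorem~\ref{thm:short}}
\label{app:short}

The first inequality is~\eqref{eq:tv}. Restrict the supremum
in~\eqref{eq:delta} to $t=s+Y$ with $s\ge0$. Since $A_\qM$ is non-decreasing,
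\[
  V_\qM+\Delta_\qM\ge\sup_{s\ge0}\{A_\qM(s)+\XP-s-Y\}=V_\qM+\XP-Y .
\]
Together with~\eqref{eq:order}, this gives
$0\le\XP-\Delta_\qM\le\min\{\XP,Y\}$; a similar pathwise estimate appears in
\cite[Appendix~E]{RMA}. If $Y^{(k)}\xrightarrow{\mathrm P}0$, then
$\E\min\{\XP,Y^{(k)}\}\to0$ by dominated convergence. \qed

\end{document}
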